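# When Is It Worth Learning from a Manipulative Attacker?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who learns an attacker's payoffs in a Stackelberg security game can be misled by an attacker who imitates other payoffs. Gan, Guo, Tran-Thanh, An and Wooldridge proposed that she commit to a *policy*, which maps what she learns to what she plays. We ask whether a policy does any better than not learning at all. Under interval uncertainty it never does: every policy is reproduced, against all attacker types at once, by one fixed coverage. We characterize the compact type sets on which this happens for every resource budget, by a closure property akin to tropical convexity. We then construct optimal policies for infinite type sets, where only a heuristic was available. With $n$ targets, the optimal efficiency is determined by the subsets of $n+1$ types. For interval uncertainty we give an algorithm that runs in time polynomial in the input size and the number of bits of precision, and that also computes minimax regret strategies. When the payoffs of different targets are coupled, learning can be indispensable, and the optimal efficiency is NP-hard to approximate.

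## 1 Introduction

In a Stackelberg security game (SSG), a defender commits to a randomized allocation of resources to targets, and an attacker responds by choosing a target [19]. The best commitment depends on the attacker's payoffs. Several algorithms learn it by observing his responses [5, 13].

Gan et al. [7] showed that an attacker who can imitate any payoffs leads such a learner to her maximin strategy, which she could have computed without him. As a remedy, they let the defender commit to a policy that assigns an outcome to each type she might learn. They measured a policy by its *efficiency* (EoP), the worst-case fraction of the full-information utility that it retains. They gave an optimal algorithm for finite type sets and a heuristic for infinite ones.

Their objection to the naive learner can also be put to the remedy. *Could the defender have obtained the outcome of her policy without learning anything?* For finite type sets the answer is often no. We show that it is always yes in the standard continuous model, in which each attacker payoff is known to lie in an interval [11, 16]. Whatever the policy, a single feasible coverage leads every type to the same target, with the same probability of being caught. The policy therefore gains nothing in EoP, in regret, or in expected utility under any prior.

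We complement this finding in four ways. (i) We identify its cause. A compact type set has this property for every real budget exactly when a certain family of coverage vectors is closed under coordinatewise maximum. Ordinary convexity is not enough. (ii) We extend the maximin theorem of [7] to restricted lies: the naive learner ends up playing her robust strategy. (iii) We construct an optimal policy for every compact type set by a descending auction with $n$ rounds. It follows that subsets of $n+1$ types determine the optimal EoP, whereas exponentially many random types may badly overestimate it. (iv) For intervals, we implement the auction in polynomial time, to any precision. The guarantee is for exact best responses under an assumption weaker than the fully mixed maximin assumption of [7], and for $\varepsilon$-best responses in general. For linearly coupled payoffs, we show that even approximating the optimal EoP is NP-hard.

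Throughout, a policy assigns one outcome to each report, as in the definition of [7]. Rules that also randomize the induced target, such as their quantal response heuristic, are outside our scope.

**Additional Related Work.** Policies against imitation originate in [8], where a two-type example shows that they can beat every fixed commitment. Nguyen and Xu [15] also found that imitating a zero-sum attacker is optimal, and treated restricted lies by mathematical programming. Birmpas et al. [4] solved the follower's problem in general games with unrestricted lies. In repeated games, Albert et al. [1] contrast the folk "no learning" theorem of dynamic pricing with a sufficient condition for learning to help, which holds in most random games. Arunachaleswaran et al. [2] optimize over learning algorithms. Both papers work with finitely many types.

For SSGs with intervals and no learning, Kiekintveld et al. [11] approximate the best worst-case utility in polynomial time. Nguyen et al. [16] introduced the minimax regret criterion and gave constraint generation algorithms for it. To our knowledge, no polynomial-time algorithm for that criterion was known.

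Several of our ingredients have precedents. Lemma 4 is a form of the taxation principle [18], and holding vectors underlie the algorithms of [11, 12]. Closure under maximum appears in constraint satisfaction [10] and in tropical convexity [6]. Theorem 9 has a non-strategic analogue in robust optimization, where adjustability does not help under constraint-wise uncertainty [3]. Our auction keeps the descending order of Algorithm 1 of [7], but iterates over targets instead of types, in the manner of a multi-item Dutch auction [14].

## 2 SSG Preliminaries

The targets are $T=\{1,\dots,n\}$. The defender chooses a *coverage* $\mathbf c\in\mathcal C$, where $c_i$ is the probability that target $i$ is protected. The set $\mathcal C\subseteq[0,1]^n$ is nonempty, compact and downward closed. The standard case is a budget $m>0$:
$$\mathcal C_m=\Big\{\mathbf c\in[0,1]^n:\ \textstyle\sum_i c_i\le m\Big\}.$$
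We allow $m$ to be fractional, which models a budget that must hold in expectation.

The defender has payoffs $r_i^d>p_i^d$. An *attacker type* $\theta$ consists of payoffs $r_i>p_i$, and we write $w_i=r_i-p_i$. An attack on target $i$ at coverage $s$ gives the two players
$$u^d(s,i)=p_i^d+s(r_i^d-p_i^d),\qquad u_\theta(s,i)=r_i-s\,w_i .$$
We use these formulas for all real $s$, and set $u_\theta(\infty,i)=-\infty$.

A *menu* is any vector $\mathbf h\in[0,\infty]^n$, feasible or not. Let $U_\theta(\mathbf h)=\max_i u_\theta(h_i,i)$, and let $\mathrm{BR}_\theta(\mathbf h)$ be the set of maximizers. An *outcome for $\theta$* is a pair $(\mathbf c,i)$ with $\mathbf c\in\mathcal C$ and $i\in\mathrm{BR}_\theta(\mathbf c)$. A *strong Stackelberg equilibrium* (SSE) on $\theta$ is such an outcome that maximizes $u^d(c_i,i)$, and $\hat u(\theta)$ denotes the maximum. We always have $\hat u(\theta)\ge\bar u$, where $\bar u=\max_{\mathbf c\in\mathcal C}\min_i u^d(c_i,i)$ is the maximin utility.

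Write $\vee$ for the coordinatewise maximum. For a real number $z$, define
$$\mathbf y^\theta(z)=\Big(\frac{r_i-z}{w_i}\Big)_{i\in T},\qquad \mathbf x^\theta(z)=\mathbf y^\theta(z)\vee\mathbf 0 .$$
The *holding vector* $\mathbf x^\theta(z)$ is the least menu that holds type $\theta$ to utility $z$ or less:
$$\mathbf x^\theta(z)\le\mathbf h\iff U_\theta(\mathbf h)\le z. \tag{1}$$
Let $v(\theta)=\min_{\mathbf c\in\mathcal C}U_\theta(\mathbf c)$. Since $\mathcal C$ is downward closed, (1) gives
$$\mathbf x^\theta(z)\in\mathcal C\iff z\ge v(\theta). \tag{2}$$
Similarly, let $t_i(P)=\max\{0,(P-p_i^d)/(r_i^d-p_i^d)\}$. This is the least coverage at which an attack on $i$ gives the defender at least $P$.

Let $\Theta$ be the nonempty set of possible types. A *policy* $\pi$ assigns to each report $\beta\in\Theta$ an outcome for $\beta$. The attacker makes a report whose outcome maximizes his true utility. As in [7], we assume that such a report exists and that ties favor the defender. The policy is *incentive compatible* (IC) if the truth is always an optimal report.

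The *EoP* of $\pi$ is the infimum, over $\theta\in\Theta$, of the defender's utility against $\theta$ divided by $\hat u(\theta)$. Its supremum over policies is $\mathrm{opt}(\Theta)$. Whenever we discuss the EoP, the defender's payoffs are nonnegative and $\bar u>0$. Committing to a fixed coverage is the special policy that plays this coverage after every report.

**Example 1.** One guard protects targets $A$ and $B$. The defender gets $1$ if she intercepts the attack and $0$ otherwise. The attacker has $p_A=p_B=0$, $r_B=1$, and $r_A\in\{1/3,3\}$. Consider the policy that answers $r_A=3$ with coverage $(3/4,1/4)$ and target $A$, and answers $r_A=1/3$ with $(1/4,3/4)$ and target $B$. It is IC and earns the SSE utility $3/4$ against both types, so its EoP is $1$.

A fixed coverage exceeds $1/2$ on at most one target, and one of the two types then attacks the other target. Its EoP is therefore at most $2/3$. In this game, learning pays.

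## 3 When Learning Is Meaningless

The gain in Example 1 depends on the gap between the two types.

**Example 2.** Let $r_A$ range over the whole interval $[1/3,3]$. A truthful attacker with $r_A=1$ gets at least $1/2$, so every policy offers some target at coverage at most $1/2$. If that target is $A$, then type $r_A=3$ ends up attacking $A$ at coverage at most $1/2$. If it is $B$, the same holds for type $r_A=1/3$ and target $B$. The EoP is now at most $2/3$, which the fixed coverage $(1/2,1/2)$ already achieves.

To state the general phenomenon, we compare outcomes directly, without choosing an objective.

**Definition 3.** A menu $\mathbf h$ *replicates* a policy if, whenever an optimal report of a type $\theta\in\Theta$ leads to an outcome $(\mathbf c,i)$, we have $h_i=c_i$ and $i\in\mathrm{BR}_\theta(\mathbf h)$. A menu is *affordable* if $U_\theta(\mathbf h)\ge v(\theta)$ for all $\theta\in\Theta$.

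If a coverage in $\mathcal C$ replicates a policy, then committing to that coverage serves the defender at least as well against every type.

**Lemma 4.**

*(i) Every policy is replicated by an affordable menu.*

*(ii) Let $\mathbf h$ be affordable, and choose $i^\theta\in\mathrm{BR}_\theta(\mathbf h)$ for each $\theta$. Then $\pi(\theta)=(\mathbf x^\theta(U_\theta(\mathbf h)),i^\theta)$ is an IC policy, and $\pi(\theta)$ covers $i^\theta$ with probability $h_{i^\theta}$.*

*Proof.* (i) If optimal reports of two types lead to the same target $i$, they lead to the same coverage of $i$, since otherwise one type would copy the other. Call this coverage $h_i$, and set $h_i=\infty$ if no optimal report leads to $i$. Every finite entry of $\mathbf h$ is available to every type, so $\mathbf h$ replicates the policy. A truthful report earns $U_\theta(\mathbf c)$ for some $\mathbf c\in\mathcal C$, so $U_\theta(\mathbf h)\ge v(\theta)$.

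(ii) The coverage lies in $\mathcal C$ by (2). Its entry at $i^\theta$ is $h_{i^\theta}$, and by (1) no target gives $\theta$ more than $U_\theta(\mathbf h)$. So $\pi(\theta)$ is an outcome for $\theta$. Any other report leads to some target $j$ at coverage $h_j$, which is no better for $\theta$. ∎

We will also use the following consequence:
$$\hat u(\theta)\ge P\iff U_\theta(\mathbf t(P))\ge v(\theta). \tag{3}$$
Indeed, an SSE $(\mathbf c,i)$ worth at least $P$ has $c_i\ge t_i(P)$, so $u_\theta(t_i(P),i)\ge U_\theta(\mathbf c)\ge v(\theta)$. The converse is Lemma 4(ii) for the type set $\{\theta\}$.

Thus learning allows the defender to post an affordable menu that lies outside $\mathcal C$, such as $(3/4,3/4)$ in Example 1. We now determine when this is of any use.

### Max-Closed Type Sets

**Definition 5.** Let $K(\Theta)=\{\mathbf x^\theta(z):\theta\in\Theta,\ z\in\mathbb R\}\cap[0,1]^n$. The set $\Theta$ is *max-closed* if $K(\Theta)$ is closed under $\vee$.

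This property involves neither the defender's payoffs nor her resources.

**Lemma 6.** *Let $\Theta$ be max-closed and $\mathbf h$ affordable. There is $\mathbf c\in\mathcal C$ such that $c_i=h_i$ and $i\in\mathrm{BR}_\theta(\mathbf c)$ for all $\theta\in\Theta$ and $i\in\mathrm{BR}_\theta(\mathbf h)$.*

*Proof.* Let $D=\{\mathbf x\in K(\Theta):\mathbf x\le\mathbf h\}$. By (1) and (2), $D$ contains $\mathbf x^\theta(U_\theta(\mathbf h))$ for every $\theta\in\Theta$. If $\mathbf x^\theta(z)\in D$, then $z\ge U_\theta(\mathbf h)\ge v(\theta)$, so $D\subseteq\mathcal C$.

Let $\mathbf c$ be the coordinatewise supremum of $D$. Since $D$ is closed under $\vee$, the vector $\mathbf c$ is a limit of points of $D$, and hence lies in $\mathcal C$. For every $\theta$,
$$\mathbf x^\theta(U_\theta(\mathbf h))\le\mathbf c\le\mathbf h .$$
At $i\in\mathrm{BR}_\theta(\mathbf h)$ the two outer vectors agree, so $c_i=h_i$. The left inequality gives $U_\theta(\mathbf c)\le U_\theta(\mathbf h)=u_\theta(c_i,i)$, so $i\in\mathrm{BR}_\theta(\mathbf c)$. ∎

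**Theorem 7.**

*(i) If $\Theta$ is max-closed, then for every $\mathcal C$, every policy is replicated by a coverage in $\mathcal C$.*

*(ii) If $\Theta$ is compact and not max-closed, then there are a real budget $m$ and defender payoffs such that an IC policy earns $1$ against every type, while every coverage in $\mathcal C_m$ earns less than $1$ against some type.*

*Proof.* Part (i) follows from Lemmas 4(i) and 6.

For (ii), note that $K(\Theta)$ is the continuous image of the compact set $\{(\theta,z):\theta\in\Theta,\ \max_i p_i\le z\le\max_i r_i\}$, so it is compact. Take $\mathbf x,\mathbf x'\in K(\Theta)$ with $\mathbf h=\mathbf x\vee\mathbf x'\notin K(\Theta)$. Let $m$ be the largest coordinate sum of a member of $K(\Theta)$ below $\mathbf h$. Then $0<m<\sum_i h_i$. Each vector $\mathbf x^\theta(U_\theta(\mathbf h))$ is such a member, so it lies in $\mathcal C_m$, and $\mathbf h$ is affordable by (2). Set $u^d(s,i)=1+s-h_i$. The policy of Lemma 4(ii) earns $1$ against every type.

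Suppose a coverage $\mathbf c$ earns at least $1$ against every type. Then each $\theta$ has a best response $i$ to $\mathbf c$ with $c_i\ge h_i$, so $U_\theta(\mathbf c)\le U_\theta(\mathbf h)$. By (1), every holding vector below $\mathbf h$ is also below $\mathbf c$. Hence $\mathbf c\ge\mathbf x\vee\mathbf x'=\mathbf h$, and $\mathbf c\notin\mathcal C_m$. ∎

Call $\Theta$ *rectangular* if $\Theta=\Theta_1\times\dots\times\Theta_n$, where each $\Theta_i$ is a connected set of pairs $(r_i,p_i)$. The set of all types is rectangular. So is an *interval type set*, in which $\Theta_i=[r_i^-,r_i^+]\times[p_i^-,p_i^+]$ with $p_i^+<r_i^-$.

**Lemma 8.** *Let $\Theta$ be rectangular, $\theta,\theta'\in\Theta$, and $z\le z'$. Then some $\beta\in\Theta$ has $\mathbf y^\beta(z)=\mathbf y^\theta(z)\vee\mathbf y^{\theta'}(z')$.*

*Proof.* We choose $\beta$ one target at a time. If $y_i^\theta(z)\ge y_i^{\theta'}(z')$, use the payoffs of $\theta$ at $i$. Otherwise,
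$$y_i^\theta(z)<y_i^{\theta'}(z')\le y_i^{\theta'}(z).$$
The function $(r_i-z)/(r_i-p_i)$ is continuous on the connected set $\Theta_i$, so it takes the middle value somewhere on $\Theta_i$. ∎

Taking positive parts shows that rectangular sets are max-closed. Theorem 7 then gives the result announced in the introduction.

**Theorem 9.** *On a rectangular type set, and in particular under interval uncertainty, every policy is replicated by a single feasible coverage.*

Example 1 shows that connectedness cannot be dropped. If $\Theta$ is a union of rectangular pieces, Lemma 6 applies to each piece, so the piece containing the attacker is all that is worth learning.

There are also max-closed sets that are not rectangular. Suppose the gaps $w_i$ are known. Then it suffices that the set of reward vectors be tropically convex, meaning that it contains $\mathbf r\vee(\mathbf r'-s\mathbf 1)$ whenever it contains $\mathbf r$ and $\mathbf r'$ and $s\ge0$. Indeed, $s=z'-z$ gives the conclusion of Lemma 8. This covers interval bounds combined with constraints $r_i-r_j\le d_{ij}$, such as a known ranking of the rewards.

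### What a Naive Defender Learns

Against a defender who plays an SSE on the reported type, an attacker of type $\theta$ solves the following program [7]:
$$\max\ u_\theta(c_i,i)\quad\text{subject to}\quad\beta\in\Theta,\ \ (\mathbf c,i)\text{ is an SSE on }\beta. \tag{4}$$
Call a coverage *robust* if it maximizes the defender's worst-case utility over $\Theta$.

**Theorem 10.** *Let $\Theta$ be rectangular, and suppose that $u_*=\min_{\theta\in\Theta}\hat u(\theta)$ is attained. There is a robust coverage $\mathbf c^*$, with worst-case utility $u_*$, such that for every $\theta\in\Theta$ program (4) has an optimal solution with $\mathbf c=\mathbf c^*$.*

When $\Theta$ contains all types, the minimum is attained by the zero-sum type, and we recover Theorem 3 of [7]. In general, the optimal lie is obtained by merging the true type with the defender's worst-case type through Lemma 8. This proof and the other deferred proofs are in the appendix.

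## 4 Computing the Optimal Policy

### 4.1 Compact Type Sets

Let $\Theta$ be compact, $P_{\min}=\min_i p_i^d$, and $P_{\max}=\max_i r_i^d$. A *demand* is an upper semicontinuous function $\tau:\Theta\to(-\infty,P_{\max}]$. A menu $\mathbf h$ *satisfies* $\theta$ if some $i\in\mathrm{BR}_\theta(\mathbf h)$ has $h_i\ge t_i(\tau(\theta))$.

Since $v$ is continuous, (3) shows that $\hat u$ is upper semicontinuous. So $\tau=\xi\hat u$ is a demand for each $\xi\in[0,1]$. By Lemma 4, a policy with EoP at least $\xi$ exists if and only if some affordable menu satisfies all types. In that case there is an IC policy whose truthful outcomes meet the demand.

Lowering a menu keeps it affordable, so we look for the least satisfying menu. Algorithm 1 offers all targets at a common *price*, measured in defender utility, and lowers this price on a clock. It freezes a target as soon as the target becomes the favorite of a type whose demand is at least the current price. With step $\eta=0$, the clock takes all values in $[P_{\min},P_{\max}]$. With step $\eta>0$, it takes the values $P_{\min},P_{\min}+\eta,\dots,P_{\max}$.

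> **Algorithm 1: A descending auction for the targets.**
>
> Start with $F=\varnothing$ and $P_0=P_{\max}$. For $k=1,\dots,n$:
>
> 1. Let $\mathbf h^F(P)$ be the menu equal to $h_i$ for $i\in F$ and to $t_i(P)$ elsewhere. Call $P$ *contested* if some $\theta\in\Theta$ with $\tau(\theta)\ge P$ has a best response to $\mathbf h^F(P)$ outside $F$.
> 2. Let $P_k$ be the largest contested clock value not exceeding $P_{k-1}$. Record a witnessing type $\theta_k$ and its best response $i_k\notin F$. If there is no such value, let $P_k=P_{\min}$ and take any $i_k\notin F$.
> 3. Set $h_{i_k}=t_{i_k}(P_k)$ and add $i_k$ to $F$.
>
> Return $\mathbf h$.

The largest contested value exists by compactness and upper semicontinuity. Let $W$ be the maximum of $w_i/(r_i^d-p_i^d)$ over all types in $\Theta$ and all targets, and let $F_\theta=\{i_k:P_k\ge\tau(\theta)-\eta\}$.

**Lemma 11.** *The output $\mathbf h$ of Algorithm 1 has the following properties.*

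*(i) Every menu $\mathbf g$ that satisfies the recorded types has $\mathbf g\ge\mathbf h$.*

*(ii) For every $\theta\in\Theta$, we have $i_1\in F_\theta$, and some $i\in F_\theta$ has $u_\theta(h_i,i)\ge U_\theta(\mathbf h)-nW\eta$. In particular, if $\eta=0$ then $\mathbf h$ satisfies every type.*

At most $n$ types are recorded, however large $\Theta$ is. This leads to a Helly-type theorem.

**Theorem 12.** *Every compact type set admits an optimal policy that is IC, and*
$$\mathrm{opt}(\Theta)=\inf\{\mathrm{opt}(S):S\subseteq\Theta,\ 1\le|S|\le n+1\}.$$
*For every $n\ge2$, this can fail if $n+1$ is replaced by $n$.*

*Proof.* Let $\xi$ be the infimum. Singletons show that $\xi\le1$. An affordable satisfying menu for $\Theta$ is also one for each subset, so $\mathrm{opt}(\Theta)\le\xi$. For finite $S$, the value $\mathrm{opt}(S)$ is attained. This is because the IC policies form a compact subset of $(\mathcal C\times T)^S$, on which the worst ratio under truthful reports is continuous.

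Run Algorithm 1 with $\eta=0$ and $\tau=\xi\hat u$. Its output $\mathbf h$ satisfies all types. Suppose that $U_{\theta_0}(\mathbf h)<v(\theta_0)$ for some $\theta_0\in\Theta$, and let $S$ consist of $\theta_0$ and the recorded types. Since $\mathrm{opt}(S)\ge\xi$, some menu $\mathbf g$ is affordable and satisfying for $S$. Lemma 11(i) gives $\mathbf g\ge\mathbf h$, so $U_{\theta_0}(\mathbf g)<v(\theta_0)$, a contradiction. Hence $\mathbf h$ is affordable, and Lemma 4(ii) turns it into an IC policy with EoP at least $\xi$.

For tightness, take $m=1$ and $(r_i^d,p_i^d)=(1,0)$ for all $i$. Type $\theta^0$ has payoffs $(1,0)$ at every target. For $j\in T$, type $\theta^j$ has payoffs $(3,2)$ at $j$ and $(1,0)$ elsewhere. Then $\hat u(\theta^0)=1/n$ and $\hat u(\theta^j)=1$. Affordability for $\theta^0$ forces some $h_j\le1/n$, and $\theta^j$ then attacks $j$. So $\mathrm{opt}(\Theta)\le1/n$. Without $\theta^0$, the all-ones menu is affordable and achieves EoP $1$. Without $\theta^j$, the same holds after lowering entry $j$ to $1/n$. ∎

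### 4.2 Interval Uncertainty

By Theorem 9, an optimal policy for an interval type set can be described by a single coverage. Algorithm 1 finds a near-optimal one efficiently. It also applies to the *minimax regret* $\rho^*$ of [16], which is the least $\rho$ such that some feasible coverage earns at least $\hat u(\theta)-\rho$ against every $\theta$. An *$\varepsilon$-best response* is a target whose utility to the attacker is within $\varepsilon$ of the best.

**Theorem 13.** *Let $\Theta$ be an interval type set and $\mathcal C=\mathcal C_m$, with rational data. In time polynomial in the input size and $\log(1/\varepsilon)$, one can compute $\mathbf c\in\mathcal C_m$ such that every $\theta\in\Theta$ has an $\varepsilon$-best response $i$ with*
$$u^d(c_i,i)\ge(\mathrm{opt}(\Theta)-\varepsilon)\,\hat u(\theta).$$
*If $\bar u>\max_i p_i^d$, one can ensure this inequality for every exact best response $i\in\mathrm{BR}_\theta(\mathbf c)$. Both statements also hold with right-hand side $\hat u(\theta)-\rho^*-\varepsilon$.*

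The condition $\bar u>\max_i p_i^d$ says that no maximin strategy leaves a target completely unprotected. Under this condition, the guarantee holds however the attacker breaks ties.

## 5 Beyond Rectangular Type Sets

Both Theorem 9 and the tractability in Theorem 13 depend on the targets being uncertain separately. One family of games shows this.

A *funnel game* has targets $0,1,\dots,N$, a budget $m$, and a parameter $\delta\in(0,1/3)$. The defender's payoffs are $(1,1-\delta)$ at target $0$ and $(\delta,0)$ elsewhere. Types are indexed by the points $\mathbf a$ of a set $Q\subseteq[-1,1]^N$. Type $\mathbf a$ has payoffs $(0,-1)$ at target $0$ and $(a_i,a_i-1)$ at each target $i\ge1$. Call it *light* if $\sum_i\max\{a_i,0\}\le m$. By (2), this is equivalent to $v(\mathbf a)\le0$.

**Lemma 14.** *In a funnel game:*

*(i) If all types are light, then $\mathrm{opt}(\Theta)\ge1-\delta$.*

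*(ii) Suppose that for each $i\ge1$ some light type has $a_i=1$. If $m<N$, then every fixed coverage has EoP at most $2\delta$. If some type is not light, then $\mathrm{opt}(\Theta)\le2\delta$.*

*Proof.* The menu $(0,\infty,\dots,\infty)$ is affordable for the light types and earns $1-\delta$. This proves (i), and shows that $\hat u\ge1-\delta$ on light types.

For (ii), let $\mathbf h$ replicate a policy with EoP above $2\delta$. Since $2\delta(1-\delta)>\delta$, every light type must end up attacking target $0$. The light type with $a_i=1$ gives $-h_0\ge1-h_i$, so $h_i\ge1$ for all $i\ge1$. If $m<N$, then $\mathbf h\notin\mathcal C_m$. Moreover, $U_{\mathbf a}(\mathbf h)\le0$ for all types, so $\mathbf h$ is affordable only if all types are light. ∎

**Proposition 15.**

*(i) There is a game with three targets in which $\Theta$ is a line segment, $\mathrm{opt}(\Theta)\ge1-\delta$, and every fixed coverage has EoP at most $2\delta$.*

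*(ii) For each positive multiple $N$ of $4$, there is a game with $N+1$ targets and a rectangular $\Theta$ such that $\mathrm{opt}(\Theta)\le2\delta$, while a set $S$ of $\lambda$ independent uniform samples from $\Theta$ has $\mathrm{opt}(S)\ge1-\delta$ with probability at least $1-\lambda e^{-N/8}$.*

*Proof.* For (i), apply Lemma 14 with $m=1$ and with $Q$ the segment from $(1,0)$ to $(0,1)$. For (ii), take $Q=[0,1]^N$ and $m=3N/4$. The unit vectors are light and the all-ones vector is not. By Hoeffding's inequality, a uniform sample fails to be light with probability at most $e^{-N/8}$. ∎

The optimal EoP of a sampled type set can therefore be far above that of the underlying continuum, even for exponentially many samples. Finally, coupled payoffs make the optimal EoP hard to estimate.

**Theorem 16.** *Fix a rational $\delta\in(0,1/3)$. When $\Theta$ is given as the image of a cube under a rational affine map, it is NP-hard to distinguish $\mathrm{opt}(\Theta)\le2\delta$ from $\mathrm{opt}(\Theta)\ge1-\delta$.*

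## 6 Conclusion

Whether a policy can exploit what it learns from a manipulative attacker depends on the shape of the defender's uncertainty. If each target has its own connected range of payoffs, a fixed coverage does everything that a policy can. Any gain must come from gaps in the type set or from relations between targets. Two questions remain open here: which type sets make learning meaningless for randomized policies, and whether Theorem 13 holds for exact best responses, with ties favoring the defender, without the condition on $\bar u$.

# Appendix

## A Proof of Theorem 10

Let $\mathbf h=\mathbf t(u_*)$, which is affordable by (3). Let $\mathbf c^*$ be the coverage given by Lemma 6. It earns at least $u_*$ against every type. Choose $\theta^0\in\Theta$ with $\hat u(\theta^0)=u_*$. No coverage earns more than $u_*$ against $\theta^0$, so $\mathbf c^*$ is robust.

Fix $\theta\in\Theta$. Every SSE $(\mathbf c,j)$ on a type in $\Theta$ has $c_j\ge h_j$, so the value of (4) is at most $z=U_\theta(\mathbf h)$. Choose $i\in\mathrm{BR}_\theta(\mathbf h)$ to maximize $u^d(h_i,i)$. Since $c_i^*=h_i$, it suffices to find $\beta\in\Theta$ on which $(\mathbf c^*,i)$ is an SSE.

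**The report.** Put $\mathbf y^0=\mathbf y^{\theta^0}(v(\theta^0))$. If $y_k^0\ge0$, then $(\mathbf y^0\vee\mathbf 0,k)$ is an outcome for $\theta^0$. Hence
$$y_k^0\ge0\ \Longrightarrow\ u^d(y_k^0,k)\le u_*, \tag{5}$$
and in particular $\mathbf y^0\le\mathbf h$. By Lemma 8, there are $\beta\in\Theta$ and a real $\zeta$ with
$$\mathbf y:=\mathbf y^\beta(\zeta)=\mathbf y^\theta(z)\vee\mathbf y^0 .$$
We have $\mathbf y\le\mathbf h$ and $y_i=h_i$. So $i\in\mathrm{BR}_\beta(\mathbf h)$, and by Lemma 6, $(\mathbf c^*,i)$ is an outcome for $\beta$.

**Optimality for the defender.** Let $(\mathbf c,j)$ be any outcome for $\beta$. If $U_\beta(\mathbf c)<\zeta$, then $c_k>y_k\ge y_k^0$ for all $k$. This would give $U_{\theta^0}(\mathbf c)<v(\theta^0)$, which is impossible. Thus $u_\beta(c_j,j)\ge\zeta$, which means that $0\le c_j\le y_j$. There are three cases.

- If $y_j=y_j^0$, then $u^d(c_j,j)\le u_*$ by (5).
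- If $h_j>0$, then $u^d(c_j,j)\le u^d(h_j,j)=u_*$.
- Otherwise $c_j=y_j^\theta(z)=h_j=0$. Then $j\in\mathrm{BR}_\theta(\mathbf h)$, and $u^d(c_j,j)\le u^d(h_i,i)$ by the choice of $i$.

Since $u_*\le u^d(h_i,i)$, each case gives $u^d(c_j,j)\le u^d(c_i^*,i)$. ∎

## B Proof of Lemma 11

**Part (i).** We show that $g_{i_k}\ge h_{i_k}$ by induction on $k$. If round $k$ records no type, then $h_{i_k}=0$ and there is nothing to prove.

Otherwise, let $\mathbf f=\mathbf h^F(P_k)$ be the menu of that round. Since $\mathbf g$ satisfies $\theta_k$, some $j\in\mathrm{BR}_{\theta_k}(\mathbf g)$ has $g_j\ge t_j(\tau(\theta_k))\ge t_j(P_k)$. If $j\in F$, then also $g_j\ge h_j$ by induction. In either case $g_j\ge f_j$. Therefore
$$u_{\theta_k}(g_{i_k},i_k)\le u_{\theta_k}(g_j,j)\le u_{\theta_k}(f_j,j)\le u_{\theta_k}(h_{i_k},i_k),$$
and $g_{i_k}\ge h_{i_k}$.

**Part (ii).** Fix $\theta$ and a round $k$ with $P_k<\tau(\theta)-\eta$. Let $k'\ge1$ be the first round with $P_{k'}=P_k$. Then $P_k<P_{k'-1}$; for $k'=1$ this holds because $P_0\ge\tau(\theta)$.

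Consider a clock value $P$ with $P_k<P\le\min\{P_{k'-1},\tau(\theta)\}$. If $\eta>0$, we may take $P=P_k+\eta$. If $\eta=0$, we may take $P$ arbitrarily close to $P_k$. The value $P$ was not contested in round $k'$. So all best responses of $\theta$ to that round's menu at price $P$ lie in $\{i_1,\dots,i_{k'-1}\}$. It follows that $k'>1$ and
$$u_\theta(t_{i_k}(P),i_k)\le\max_{\ell<k'}u_\theta(h_{i_\ell},i_\ell).$$
The left side is $W$-Lipschitz in $P$, so
$$u_\theta(h_{i_k},i_k)\le\max_{\ell<k}u_\theta(h_{i_\ell},i_\ell)+W\eta .$$
Thus $F_\theta$ is a nonempty initial segment of $i_1,\dots,i_n$, and each later target raises the running maximum of $\theta$'s utility by at most $W\eta$. ∎

## C Proof of Theorem 13

We use the demands $\xi\hat u$ with $0<\xi\le1$ for the EoP, and $\hat u-\rho$ with $\rho\ge0$ for regret. Regret is unchanged by shifting the defender's payoffs, so in both cases we take them to be nonnegative. Assume $\varepsilon<1$. A run of Algorithm 1 *succeeds* if $\mathbf h\in\mathcal C_m$. We abandon a run as soon as a frozen entry exceeds $1$.

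### C.1 Implementing the Auction

If $P$ is contested, then so is every smaller price, because the unfrozen targets only become more attractive. Each round is therefore a binary search over the clock. It remains to test a single price $P$ and to identify a target to freeze. The witnessing type itself is not needed.

The condition $\tau(\theta)\ge P$ has the form $\hat u(\theta)\ge L$ for a rational $L$. By (2) and (3), it holds if and only if some target $j$ satisfies
$$\mathbf x^\theta(z)\in\mathcal C_m,\qquad\text{where } z=u_\theta(t_j(L),j). \tag{6}$$

Suppose that $\theta$ satisfies (6) and has a best response $i\notin F$. Move the payoffs of all targets outside $\{i,j\}$ to their lower endpoints. This does not increase the attacker's utility at any coverage in $[0,1]$. Hence (6) is preserved, and no frozen target becomes more attractive. Some unfrozen target is then still a best response.

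It thus suffices to ask the following for each triple $(i,j,k)$ with $k\notin F$: is there a type, at the lower endpoints outside $\{i,j\}$, that satisfies (6) and has $k\in\mathrm{BR}_\theta(\mathbf h^F(P))$? The unknowns are $z$ and at most four payoffs. The interval bounds and the definition of $z$ are linear constraints. So are the best response conditions and the conditions $z\ge p_\ell$, which express $\mathbf x^\theta(z)\le\mathbf 1$. In each of these two groups, the targets outside $\{i,j\}$ contribute only through a constant maximum.

For the budget, define
$$s(z)=m-t_j(L)-\sum_{\ell\notin\{i,j\}}\max\Big\{0,\frac{r_\ell^--z}{r_\ell^--p_\ell^-}\Big\}.$$
The budget constraint says that $s(z)\ge0$ and, if $i\ne j$, that $r_i-z\le s(z)(r_i-p_i)$. The function $s$ is affine on each of at most $n$ intervals. On each interval we obtain a system with a constant number of unknowns and constraints, of degree at most two. Feasibility of such a system over the reals is decidable in time polynomial in the bit length of its coefficients [17].

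A run therefore takes time polynomial in the input size and in the bit lengths of $\eta$ and of $\xi$ or $\rho$.

### C.2 Searching for the Demand

Let $\tau^*$ denote $\mathrm{opt}(\Theta)\,\hat u$ or $\hat u-\rho^*$, as appropriate. A maximin strategy earns at least $\bar u$ against every type, so in both cases
$$\max_{\theta\in\Theta}\tau^*(\theta)\ge\bar u. \tag{7}$$
Let $\alpha$ be the reciprocal of an integer, small enough that $\Delta=\alpha P_{\max}$ satisfies $3\Delta\le\varepsilon\min\{1,\bar u\}$. Choose a clock step $\eta>0$ with $\eta\le\Delta$ and $nW\eta\le\varepsilon$.

If $\xi<\mathrm{opt}(\Theta)$, then by Theorem 9 some coverage in $\mathcal C_m$ satisfies all types. If $\rho>\rho^*$, the same holds by definition. In either case the run succeeds, by Lemma 11(i) and downward closure.

Bisect over the multiples of $\alpha$ in $(0,1]$ for $\xi$, or over the multiples of $\Delta$ in $[0,P_{\max}]$ for $\rho$. The weakest of these demands succeeds, by (7). Bisection ends at a successful demand whose next stronger neighbor fails or does not exist; this does not require success to be monotone. The demand found therefore has $\tau\ge\tau^*-\Delta$.

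For the resulting $\mathbf h\in\mathcal C_m$, every $i\in F_\theta$ satisfies
$$u^d(h_i,i)\ge\tau(\theta)-\eta\ge\tau^*(\theta)-2\Delta. \tag{8}$$
By Lemma 11(ii), one of these targets is an $\varepsilon$-best response of $\theta$. Since $\hat u\ge\bar u$, this proves the first statement with $\mathbf c=\mathbf h$.

### C.3 Exact Best Responses

Suppose that $\bar u>\max_i p_i^d$, and let $P^\circ$ be the midpoint of these two numbers. Since $\bar u\le\min_i r_i^d$, the number
$$\gamma=\min_i\min\{t_i(P^\circ),\,1-t_i(P^\circ)\}$$
is positive. Let $w^-=\min_i(r_i^--p_i^+)$, $w^+=\max_i(r_i^+-p_i^-)$, and $\kappa=2w^+/w^-\ge2$. In Section C.2, require in addition that
$$2\Delta\le\bar u-P^\circ\qquad\text{and}\qquad nW\eta<\sigma w^-,\quad\text{where }\sigma=\kappa^{-2n}\min\{\gamma,\alpha\}.$$
The value $\bar u$ is the optimum of a linear program, so all these parameters can be computed and have polynomial bit length.

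By Lemma 11(ii) and (7), $P_1\ge\max_\theta\tau(\theta)-\eta\ge\bar u-2\Delta\ge P^\circ$. Let $q\ge1$ be the last round with $P_q\ge P^\circ$. We tilt the menu toward the targets that were frozen early:
$$c_{i_k}=h_{i_k}+d_k,\qquad d_k=\begin{cases}-\sigma\kappa^{2n-k},&k\le q,\\ \ \ \sigma\kappa^{k-1},&k>q.\end{cases}$$

**Feasibility.** We have $|d_k|\le\min\{\gamma,\alpha\}$. Also, $h_{i_k}\ge\gamma$ for $k\le q$, and $h_{i_k}\le1-\gamma$ for $k>q$. So $\mathbf c\in[0,1]^n$. The positive shifts sum to at most $\sigma\kappa^n\le|d_1|$, so $\mathbf c\in\mathcal C_m$.

**Best responses.** For $\ell<k$ and any $w,w'\in[w^-,w^+]$, we claim that
$$w'd_k-wd_\ell\ge\sigma w^-. \tag{9}$$
This is immediate if $d_\ell<0<d_k$. If the signs agree, the magnitudes differ by a factor of at least $\kappa$. The left side is then at least $(\kappa w^--w^+)\min\{|d_k|,|d_\ell|\}\ge\sigma w^+$.

Fix $\theta$, and let $i_\ell\in F_\theta$ be the target provided by Lemma 11(ii). Every $i_k\notin F_\theta$ has $k>\ell$, so (9) gives
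$$u_\theta(c_{i_\ell},i_\ell)-u_\theta(c_{i_k},i_k)\ge\sigma w^--nW\eta>0 .$$
Hence $\mathrm{BR}_\theta(\mathbf c)\subseteq F_\theta$. The tilt costs the defender at most $\alpha P_{\max}=\Delta$ on any target. By (8), every best response gives her at least $\tau^*(\theta)-3\Delta$, as required. ∎

## D Proof of Theorem 16

Given a graph $(V,E)$ and an integer $m$, it is NP-hard to decide whether some cut has more than $m$ edges [9]. We may assume that $m$ is at least the maximum degree and less than $|E|$, since the other cases are trivial.

Build a funnel game with budget $m$. Besides target $0$, it has one target for each ordered pair $(e,f)$ of adjacent vertices. For $\mathbf b\in[0,1]^V$, let $a_{(e,f)}=b_e-b_f$, and let $Q$ be the set of resulting vectors. Then
$$\sum_{(e,f)}\max\{a_{(e,f)},0\}=\sum_{\{e,f\}\in E}|b_e-b_f| .$$
This function of $\mathbf b$ is convex, so its maximum is attained at a vertex of the cube and equals the size of a maximum cut. Thus all types are light if and only if no cut has more than $m$ edges.

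The unit vector of a vertex $e$ gives a light type, because $\deg(e)\le m$. This type has $a_{(e,f)}=1$ for every neighbor $f$ of $e$. Lemma 14 now gives $\mathrm{opt}(\Theta)\le2\delta$ if some cut has more than $m$ edges, and $\mathrm{opt}(\Theta)\ge1-\delta$ otherwise. ∎
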